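# A Short Proof of the Gabow–Xu Bounds for Linear Matroid Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.**

Let two matroids be given by $n\times m$ matrices over a field, $n\le m$, and count a field operation as one step. Gabow and Xu solved the intersection problem deterministically in time $O(mn^{1.77}\log(nN))$ for integer weights of magnitude at most $N$, and in time $O(mn^{1.62})$ without weights. We give a short self-contained proof of both bounds, for every matrix multiplication exponent and with the original logarithmic factors. The search keeps one invariant: each of two bases is the greedy base for a certain order. A rule for updating one matrix row at a time then gives the cardinality bound, without separate methods for short and long augmenting paths.

## 1. Introduction.

Matroid intersection asks for a largest, or a heaviest, set that is independent in two matroids. It includes bipartite matching, and its linear case arises in the structural analysis of networks and dynamic systems. This paper simplifies the proof of the deterministic bounds that Gabow and Xu [GX] obtained for the linear case.

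To state the bounds, let the matroids be given by $n\times m$ matrices over a field, $n\le m$. Fix $\omega\in[0,1]$ such that two $n\times n$ matrices can be multiplied in time $O(n^{2+\omega})$. For integer weights of magnitude at most $N$, we solve the weighted problem in time
$$O\big(mn^{1+2/(3-\omega)}\,\log^{(1+\omega)/(3-\omega)}n\,\log(nN)\big).$$
Let $\mu$ be the maximum size of a common independent set, and let $\bar\mu$ be a known upper bound on it, $1\le\bar\mu\le n$. We solve the cardinality problem in time
$$O\big(mn\,\bar\mu^{1/(2-\omega)}\log\mu\big).$$
These are Theorems 4.2 and 4.3 of [GX]. Taking $\omega=0.376$ [CW] gives the figures in the abstract. Taking $\omega=1$ in the first bound gives Theorem 4.1 of [GX], which uses only naive multiplication. We do not revisit the extensions and applications in Section 5 of [GX].

Before [GX], Cunningham [Cu] had solved the cardinality problem in time $O(mn^2\log n)$. The closest later work is by Hamada [Ham]. He rederives the cardinality bound from Cunningham's algorithm, using distances in place of dual variables. He also speeds up both bounds by rectangular multiplication, relying on the search of [GX] in the weighted case. Randomization gives a faster cardinality algorithm [Har], and a recent scaling algorithm in the oracle model [EN].

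Our proof removes two difficulties. The first is that executing one swap creates and destroys other swaps. In [GX, Lemmas 2.5–2.7] these changes are tracked by a simultaneous induction on four properties of the matching, the duals and a topological numbering. Here optimality and topological order form a single statement, that a base is greedy. Its preservation takes a few lines (Lemma 2.2), and the argument never asks which swaps appear or disappear. Every dual adjustment is a repetition of one elementary operation.

The second difficulty is the matrix updating for the cardinality bound. Both [GX] and [Ham] maintain diagonal blocks while augmenting paths are short. They then switch to maintaining a shrinking band of the matrix over a schedule of periods. We use one rule throughout: when the price of an element rises, its row absorbs the postponed updates that belong to its old price (Lemma 4.2).

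Much of the outline is inherited. Scaling and the estimates of Lemma 2.4 follow [GT, GX]. Our list plays the role of the topological numbering of [GX], and our choice of arcs follows theirs. The reduction to common bases, the postponed pivots, the parameters for the weighted bound, and the fact that an unweighted path has one swap per level also come from [GX]. Counting the postponed swaps per level under a fixed threshold, and summing harmonically, is Hamada's analysis of short paths [Ham, Section 3.4.1]. Two nearly optimal bases are maintained in the auction algorithms of [FZ, SI, BT]. Our prices resemble those of [KC] and the push-relabel labels of [FM].

Section 2 treats weighted intersection on general matroids, and Section 3 treats cardinality intersection. Both count elementary matroid operations. Section 4 implements these operations on matrices. The rest of this section fixes notation and recalls the greedy algorithm.

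The matroids are $\mathbf M_0$ and $\mathbf M_1$, on one set $E$ of $m$ elements. (In the language of [GX], our elements are pairs and our common independent sets are matchings.) We write $X+e$ and $X-e$ for insertion and deletion, and $f(X)=\sum_{e\in X}f(e)$. In bounds, $\log x$ means $\log_2\max\{x,2\}$. Field operations, and operations on integers of $O(\log(mN))$ bits, take unit time. We assume only textbook facts about matroids [O].

### 1.1. Greedy Bases.

For a base $B$ and $g\in B$, the *fundamental cocircuit* $C(g,B)$ consists of $g$ and all $h\notin B$ such that $B-g+h$ is a base. It is the complement of the span of $B-g$.

Given a linear order on $E$, the greedy algorithm scans the elements from largest to smallest. It keeps each element that is not spanned by the earlier ones. Call the result the *greedy base*. If the order sorts the elements by weight, the greedy base has maximum weight.

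**Lemma 1.1.** Fix a linear order and a base $B$.

(a) The largest element of each $C(g,B)$ is in the greedy base. Hence if these $|B|$ elements are distinct, they form the greedy base.

(b) $B$ is the greedy base if and only if each $g\in B$ is the largest element of $C(g,B)$.

**Proof.** Let $h$ be the largest element of $C(g,B)$. All elements larger than $h$ lie in the span of $B-g$, and $h$ does not. So $h$ is kept. This gives (a). Part (b) follows because $C(g,B)\cap B=\{g\}$. ∎

Part (a) converts any base $B$ to the greedy base by at most $|B|$ exchanges. Take each original element of $B$ in turn, and replace it by the largest element of its current fundamental cocircuit.

## 2. Weighted Intersection Algorithm.

Assume that $\mathbf M_0$ and $\mathbf M_1$ have rank $n$ and that a base of each is given. In this section we also assume that a common base exists, and we seek one of maximum weight. Only the main routine, Lemma 2.4 and Theorem 2.1 use the second assumption. Section 4 removes both assumptions for linear matroids.

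Let $\mathbf P_0=\mathbf M_0$, and let $\mathbf P_1$ be the dual of $\mathbf M_1$. A *state* consists of bases $B_0,B_1$ of $\mathbf P_0,\mathbf P_1$, a *price* function $p:E\to\mathbf Z$, and a list of the elements of $E$. Thus $|B_0|=|E-B_1|=n$. A *source* is an element of both bases, and a *sink* is an element of neither. If there is no source, then $B_0=E-B_1$ is a common base.

For integer weights $w$, put $w_0=w$ and $w_1=0$, and define
$$y_i(e)=\begin{cases}w_i(e)-p(e)+1,& e\in B_i,\\ w_i(e)-p(e),& e\notin B_i.\end{cases}$$
Order $E$ by $y_i$, counting the element nearer the front of the list as larger in a tie. The state is *valid* if $B_i$ is the greedy base of $\mathbf P_i$ for this order, for $i=0,1$.

An *$i$-pair* is a pair $(e,f)$ with *tail* $e\in B_i$ and *head* $f\notin B_i$. Its *slack* is $y_i(e)-y_i(f)$. It is an *$i$-arc* if $B_i-e+f$ is a base of $\mathbf P_i$. An arc is *tight* if its slack is zero. Pairs and arcs carry their index $i$ even when it is not mentioned. By Lemma 1.1(b), validity is equivalent to the following condition:
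$$\text{every arc has nonnegative slack, and every tight arc has its tail ahead of its head.}\tag{1}$$

A *test* decides whether a given pair is an arc. A *swap* on an $i$-arc $(e,f)$ replaces $B_i$ by $B_i-e+f$. The *degree* of $e$ is the number of pairs with tail $e$. Each degree is at most $m$, and there are at most $2mn$ pairs in all.

For bases $X=(X_0,X_1)$ of $\mathbf P_0,\mathbf P_1$, define
$$\Phi_p(X)=w(X_0)-p(X_0)-p(X_1)+p(E).$$
The price of an element lying in exactly one $X_i$ cancels. In particular $\Phi_p(X)=w(X_0)$ when $X$ partitions $E$. Write $B=(B_0,B_1)$.

**Lemma 2.1.** In a valid state, every $X$ satisfies
$$\Phi_p(X)\le\Phi_p(B)+|B_0-X_0|+|B_1-X_1|\le\Phi_p(B)+2n.$$

**Proof.** A greedy base has maximum weight, so $y_i(X_i)\le y_i(B_i)$. This says that $(w_i-p)(X_i)\le(w_i-p)(B_i)+|B_i-X_i|$. Add the two inequalities, and use $|B_0|=|E-X_1|=n$. ∎

The *main routine* multiplies the given weights by $2n+1$, obtaining $\bar w$, and sets $p=0$. Let $K$ be the least integer with $2^K>(2n+1)N$, where we take $N\ge1$. For $k=K,K-1,\dots,0$ the routine executes the following *scale*.

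*Start Step.* Set $w=\lfloor\bar w/2^k\rfloor$ and double all prices. Make $B_i$ a maximum weight base of $\mathbf P_i$ for $w_i-p$, for $i=0,1$.

*Match Step.* Call the routine *match* below, which produces a valid state without sources.

After the Start Step every arc has slack at least one, so the state is valid for any list. After the last scale, Lemma 2.1 shows that $\bar w(B_0)$ is within $2n$ of the optimum. Both numbers are multiples of $2n+1$, so $B_0$ is optimal.

The routine *match* changes the state in two ways. To *raise* an element is to add one to its price and move it to the front of the list. A tight $i$-arc $(g,h)$ is *leading* if $h$ is the frontmost head of a tight $i$-arc with tail $g$. The second kind of change is to swap along leading arcs.

**Lemma 2.2.** Each of the following operations takes a valid state to a valid state.

(a) Raising an element that no tight arc leaves. Afterwards no tight arc enters it.

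(b) Swapping simultaneously on a set of leading arcs with distinct heads.

**Proof.** (a) Arcs entering the element gain a unit of slack. Arcs leaving it lose a unit, but they had positive slack, and their tail is now at the front. Other arcs are unaffected. So (1) still holds.

(b) Fix $i$ and consider the $i$-arcs of the set. Their tails are distinct, since at most one leading $i$-arc leaves an element. First subtract one from $y_i$ at every tail. Within $C(g,B_i)$ this can change only the value of $g$. If $g$ is not a tail, it remains the largest element of this cocircuit. If $(g,h)$ is one of the arcs, the largest element is now $h$, because the arc is leading. These largest elements are distinct, and they make up the new set $B_i$. By Lemma 1.1(a) this set is the greedy base.

Now add one to $y_i$ at every head. This gives the function $y_i$ of the new state. Only elements of the new base have gained value, so by Lemma 1.1(b) that base is still greedy. ∎

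Call an element *live* if a path of tight arcs, possibly empty, leads from it to a sink.

**procedure** *match.* For $\Delta=0,1,2,\dots$, as long as a source exists, execute *round* $\Delta$. The round does the Idle Step if no source is live, and the Search Step otherwise.

*Idle Step.* Raise all elements that are not live at the start of the round, taking them from the back of the list to the front.

*Search Step.* For each source $a$ in turn, start a stack containing $a$. Repeat the following, where $e$ denotes the top of the stack.

- If $e$ is a sink, *augment*: swap on the arcs of the stack, one at a time, and end the search from $a$.
- If a tight arc leaves $e$, choose a leading arc with tail $e$ and push its head.
- Otherwise raise $e$ and pop it. If $e=a$, end the search from $a$. ∎

No arc enters a source or leaves a sink. So an augmentation removes its source from one base, moves each interior element of the path from one base to the other, and adds its sink to a base. It eliminates one source and one sink, and creates none.

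**Lemma 2.3.** Suppose *match* starts in a valid state.

(a) The state is valid after every raise and every swap, and every swap is on a tight arc.

(b) A round raises no sink, and it raises every source that survives the round. It raises no element twice. The degrees of the elements it raises sum to at most $2mn$.

(c) Every Search Step augments at least once.

**Proof.** (a) Consider an element $e$ raised by an Idle Step. At the start of the round its tight arcs lead to elements that are behind $e$ and not live. These elements are raised before $e$, and raising other elements cannot lower the slack of an arc leaving $e$. So Lemma 2.2(a) applies to $e$. It also applies to each raise in a Search Step.

By (1) the stack runs backward through the list, so its elements are distinct. A raise in a search destroys the tight arcs entering the raised element. It changes neither the slacks between other elements nor their relative order. Hence the arcs that stay on the stack stay leading. Apply Lemma 2.2(b) to each initial segment of an augmenting path. This shows that every intermediate state consists of bases and is valid. So each pair of the path is still an arc when its turn comes, and its slack is still zero.

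(b) The first sentence is immediate from the routine, and so is the rest for an Idle Step. In a Search Step, the elements already raised in the round are ahead of all the others. A search starts from a source not yet raised and moves backward, so it never pushes a raised element. Thus a raised element is not raised again, and it keeps its degree until the round ends. At that moment all degrees sum to at most $2mn$.

(c) At the start of the round, take a tight path from a source to a sink. If there is no augmentation, the source is raised and the sink is not. Some arc of the path then has its tail raised and its head not raised. Its slack becomes $-1$, contradicting (1). ∎

Let $\sigma_\Delta$ be the number of sources after rounds $0,\dots,\Delta-1$.

**Lemma 2.4.** In every scale, $\sigma_\Delta\Delta\le7n$. The call to *match* has at most $7n+1$ rounds, $O(\sqrt n)$ Search Steps and $O(n\log n)$ swaps.

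**Proof.** Let $W$ be the maximum weight of a common base in this scale, and let $q$ be the price function on entry to *match*. We first show that
$$\Phi_q(X)\le W+5n\quad\text{for all }X.\tag{2}$$
In the first scale $q=0$ and all weights are $0$ or $-1$, so $\Phi_q(X)\le0\le W+n$. In a later scale, let $w'$ be the previous weight function and $B_0'$ the common base found for it. All prices have been doubled, and $w-2w'$ takes the values $0$ and $1$. Lemma 2.1, applied at the end of the previous scale, gives
$$\Phi_q(X)\le2\big(w'(B_0')+2n\big)+n\le w(B_0')+5n\le W+5n.$$

After $\Delta$ rounds, each source has been raised $\Delta$ times and no sink has been raised. Lemma 2.1 and (2) give
$$W-2n\le\Phi_p(B)=\Phi_q(B)-\sigma_\Delta\Delta\le W+5n-\sigma_\Delta\Delta.$$
Hence $\sigma_\Delta\Delta\le7n$, which bounds the number of rounds. After $\lceil\sqrt n\rceil$ rounds at most $7\sqrt n$ sources remain. So Lemma 2.3(c) bounds the number of Search Steps.

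A swap on a tight arc increases $\Phi_p(B)$ by one. Raising a source decreases it by one, and the other raises leave it unchanged. It starts at $W-2n$ or more and ends at $W$ or less. So the number of swaps is at most
$$2n+\sum_{\Delta\ge1}\sigma_\Delta\le2n+\sum_{\Delta=1}^{7n}\frac{7n}{\Delta}=O(n\log n).\qquad∎$$

**Lemma 2.5.** Suppose *match* starts in a valid state and runs for at most $7n+1$ rounds, with $r$ Search Steps and $t$ swaps. It can be implemented with these properties.

(a) Only pairs of slack zero are tested.

(b) A round with $k$ swaps makes $O(mn+mk)$ tests.

(c) The total number of tests, and the time spent outside tests and swaps, are $O(mn(r+1)+mt)$.

**Proof.** First consider a Search Step. Keep the sets $E-B_i$ as linked lists in list order. This takes time $O(1)$ per raise and $O(m)$ per augmentation. When $e$ is pushed, scan its pairs in this order, test those of slack zero, and record the tight arcs. While $e$ is on the stack, its leading $i$-arc is the first recorded $i$-arc whose head has not since been raised. So a push costs $O(1)$ plus the degree of $e$. A pushed element is later raised or lies on an augmenting path. By Lemma 2.3(b) the step costs $O(mn+mk)$.

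We find the live elements by Dijkstra's method with buckets [D]. Start afresh in round $0$ and after every Search Step, with empty buckets $0,\dots,7n$, by marking the sinks. Whenever $f$ is marked at the start of round $\Delta$, examine every pair $(e,f)$ with $e$ unmarked. If its slack is $c\ge0$ and $\Delta+c\le7n$, put it in bucket $\Delta+c$.

Round $\Delta$ begins by removing pairs $(e,f)$ from bucket $\Delta$ until it is empty. If $e$ is still unmarked, the pair is tested, and $e$ is marked if the pair is an arc.

An Idle Step keeps live elements live. It lowers by one the slack of each pair from a non-live element to a live one. So, by induction on the rounds, a pair with unmarked tail and marked head is removed exactly when its slack is zero, and the marked elements are exactly the live ones. Each pair is handled at most once between fresh starts. This costs $O(mn)$ for each of at most $r+1$ starts. The Idle Steps themselves take time $O(m)$ each, and $O(mn)$ in all. ∎

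**Theorem 2.1.** Let two matroids of rank $n$ on $m$ elements have a common base, and let a base of each be given. For integer weights of magnitude at most $N$, the main routine finds a maximum weight common base in $O(\log(nN))$ scales. Each scale uses $O(n\log n)$ swaps, $O(mn^{3/2})$ tests and $O(mn^{3/2})$ further time.

**Proof.** Lemmas 2.3–2.5 cover the Match Step. For the Start Step, use the conversion described after Lemma 1.1. Apply it to $B_0$ in $\mathbf M_0$ with weights $w-p$, and to $E-B_1$ in $\mathbf M_1$ with weights $p$. An exchange in $\mathbf M_1$ is a $1$-arc read backward. So this takes at most $2n$ swaps, and $O(mn)$ tests and further time. ∎

## 3. Cardinality Intersection Algorithm.

Again let both matroids have rank $n$, with a base of each given. They need not have a common base. The set $J=B_0-B_1$ is independent in both. There are $n-|J|$ sources, and each augmentation increases $|J|$ by one.

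Take $w=0$ and $p=0$. Every slack is one, so the initial state is valid. Run *match*, but halt at the start of round $\Delta$ if $\Delta>2|J|+2$. Return $J$.

**Lemma 3.1.** At the start of round $\Delta$, $(\mu-|J|)\Delta\le2\mu$.

**Proof.** All prices lie between $0$ and $\Delta$. Sources have price $\Delta$ and sinks have price $0$, so $\Phi_p(B)=-(n-|J|)\Delta$.

Let $J^*$ be a common independent set of size $\mu$. Extend it by elements of $B_0$ to a base $X_0$ of $\mathbf M_0$. Also extend it by elements of $E-B_1$ to a base $E-X_1$ of $\mathbf M_1$. Then $|B_i-X_i|\le\mu$ for $i=0,1$. Since $X_0\cap X_1\subseteq X_0-J^*$, we have $\Phi_p(X)\ge-(n-\mu)\Delta$. Now apply the first inequality of Lemma 2.1. ∎

With zero weights, the slack of $(e,f)$ is $p(f)+1-p(e)$. Thus
$$p(e)\le p(f)+1\quad\text{for every arc }(e,f),\tag{3}$$
with equality for tight arcs. Define the *level* of a swap to be the price of its tail when the swap is made. An augmenting path in round $\Delta$ descends from price $\Delta$ to price $0$. So it has exactly one swap of each level $1,\dots,\Delta$.

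**Theorem 3.1.** For two matroids of rank $n$ with given bases, this algorithm returns a largest common independent set. It has at most $2\mu+3$ rounds, $O(\sqrt\mu)$ Search Steps and $O(\mu\log\mu)$ swaps.

**Proof.** If $|J|<\mu$, then a source exists, and Lemma 3.1 gives $\Delta\le2\mu/(\mu-|J|)\le2|J|+2$. So the algorithm does not halt too early. The halting rule bounds the number of rounds.

At most $2\sqrt\mu$ augmentations remain after $\lceil\sqrt\mu\rceil$ rounds. So Lemma 2.3(c) bounds the number of Search Steps. The augmentation made when $\mu-|J|=k$ has $\Delta\le2\mu/k$ swaps. Summing over $k$ gives the last bound. ∎

## 4. Linear Matroids.

This section first implements tests and swaps on matrices. It then derives the weighted bound and the cardinality bound.

Let a matroid be represented by a matrix $A$ of full row rank. Its *tableau* for a base $D$ is $T=A_D^{-1}A_{E-D}$, with rows indexed by $D$ and columns by $E-D$. The set $D-e+f$ is a base exactly when $T[e,f]\ne0$. The dual matroid has tableau $-T^{\mathsf T}$ for the base $E-D$.

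We keep the tableaux of $\mathbf P_0$ and $\mathbf P_1$ for $B_0$ and $B_1$. Their entries correspond to the pairs, so a test reads one entry. A swap $(g,h)$ with $\tau=T[g,h]$ is the usual pivot. For $e\ne g$ and $f\ne h$ it gives
$$T'[e,f]=T[e,f]-\frac{T[e,h]\,T[g,f]}{\tau},\qquad T'[h,f]=\frac{T[g,f]}{\tau},\qquad T'[e,g]=-\frac{T[e,h]}{\tau},\qquad T'[h,g]=\frac1\tau .$$

Each tableau is stored in the form
$$T=S-\sum_j u_jv_j^{\mathsf T},$$
where $S$ is an explicit matrix. The products $u_jv_j^{\mathsf T}$ are the *pending terms*, and each is stored as two vectors. A *flush* subtracts all pending terms from $S$ and discards them, in both tableaux. Fix an integer $s\ge1$ with $s=O(n)$. We always flush as soon as $s$ terms are pending in total.

**Lemma 4.1.** (a) A test takes time $O(s)$, and time $O(1)$ if no term is pending.

(b) A swap takes time $O(ms)$ and creates one pending term.

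(c) A flush takes time $O(mns^\omega)$.

**Proof.** Part (a) is clear. For (b), compute row $g$ and column $h$ of $T$ entry by entry. Delete this row and column from $S$, and delete the corresponding coordinates of the pending vectors. Add the term with $u[e]=T[e,h]$ and $v[f]=T[g,f]/\tau$. Write the new row $h$ and column $g$ of $T'$ into the vacated positions of $S$, and give all pending vectors the value zero in these positions.

For (c), a flush amounts to two products of an $n\times s$ matrix by an $s\times m$ matrix. Cut each into $O(mn/s^2)$ products of $s\times s$ matrices. ∎

In both theorems below, the parameters need only be computed to within a constant factor.

**Theorem 4.1.** Let two matroids be given by $n\times m$ matrices over a field, $n\le m$, with integer weights of magnitude at most $N$. A maximum weight common independent set can be found deterministically in time
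$$O\big(mn^{1+2/(3-\omega)}\,\log^{(1+\omega)/(3-\omega)}n\,\log(nN)\big).$$
The same bound holds for maximum weight among the largest common independent sets, and hence among the common bases if one exists.

**Proof.** Adding $2nN+1$ to every weight reduces the second problem to the first. For the first, replace the given matrices $A_0,A_1$ by
$$\begin{pmatrix}A_0&0&I&0\\0&A_1&0&I\end{pmatrix},\qquad\begin{pmatrix}A_1&0&0&I\\0&A_0&I&0\end{pmatrix},$$
where $I$ is the $n\times n$ identity. The first two blocks of columns carry the given weights, and the last two have weight zero.

A common base of the new matrices meets each of the first two blocks in a common independent set of $A_0,A_1$. Conversely, take a common independent set $J$ in both of these blocks. In the third block take unit vectors that complete $J$ to a basis in $A_0$. In the fourth block do the same for $A_1$. The result is a common base with twice the weight of $J$. So the first block of a maximum weight common base solves the problem.

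The last two blocks form a common base, whose tableaux can be read off. Since $m$ and $n$ have grown by constant factors, we keep their names and apply Theorem 2.1.

Choose
$$d=\Big\lceil\big(n/\log^{1-\omega}n\big)^{1/(3-\omega)}\Big\rceil,\qquad s=\lceil d\log n\rceil .$$
Note that $\log n=O(d)$ and $d=O(\sqrt n)$. In each scale, do an extra flush at the start of round $d$ and after every later augmentation. By Lemma 2.4 there are at most $7n/d$ such augmentations. The costs of a scale are as follows.

- The Start Step and the rounds before round $d$ make $O(mnd+mn\log n)$ tests, by Lemmas 2.4 and 2.5(b). These take time $O(mnds)$.
- The $O(n\log n)$ swaps take time $O(mns\log n)=O(mnds)$.
- From round $d$ on, a test finds no term pending. These tests, and all the further time in Theorem 2.1, take $O(mn^{3/2})=O(mn\cdot n/d)$.
- There are $O((n\log n)/s+n/d)=O(n/d)$ flushes. They take time $O(mn(n/d)s^\omega)$.

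The total is $O(mn(ds+(n/d)s^\omega))$. Both $ds$ and $(n/d)s^\omega$ are of order $n^{2/(3-\omega)}\log^{(1+\omega)/(3-\omega)}n$. Multiplying by the number of scales gives the bound. ∎

Now consider the algorithm of Section 3. Give each pending term the level of the swap that created it, and keep the terms in lists by level. We add one rule.

*Row Step.* Just before raising $e$, take each pending term $uv^{\mathsf T}$ of level $p(e)$ in a tableau that has a row $e$. Subtract $u[e]v^{\mathsf T}$ from row $e$ of $S$, and set $u[e]=0$. ∎

This step does not change the tableau represented.

**Lemma 4.2.** In the cardinality algorithm with the Row Step, every pending term $uv^{\mathsf T}$ of level $\lambda$ satisfies
$$u[e]\ne0\ \Rightarrow\ p(e)\le\lambda,\qquad\qquad v[f]\ne0\ \Rightarrow\ \lambda\le p(f)+1.$$
Hence only terms of level $p(e)$ contribute to the entry of a pair $(e,f)$ of slack zero.

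**Proof.** Let the term be created by the swap $(g,h)$, so $\lambda=p(g)=p(h)+1$. Just before this swap, $u[e]\ne0$ means that $(e,h)$ is an arc, and $v[f]\ne0$ means that $(g,f)$ is an arc. The state is then valid by Lemma 2.3(a), so (3) gives both implications.

Later swaps only put zeros into $u$ and $v$. Prices never fall, so the second implication persists. The Row Step sets $u[e]=0$ before $p(e)$ passes $\lambda$, so the first persists too. Finally, slack zero means $p(e)=p(f)+1$. In that case $u[e]v[f]\ne0$ forces $\lambda=p(e)$. ∎

**Theorem 4.2.** Let two matroids be given by $n\times m$ matrices over a field, $n\le m$. Let $\mu$ be the maximum size of a common independent set, and let an upper bound $\bar\mu\ge\mu$ be given, $1\le\bar\mu\le n$. A largest common independent set can be found deterministically in time $O(mn\,\bar\mu^{1/(2-\omega)}\log\mu)$.

**Proof.** Replace $A_0,A_1$ by $(A_0\ \ I\ \ 0)$ and $(A_1\ \ 0\ \ I)$. Each new element is a loop in one of the matroids, so the common independent sets are unchanged. Both ranks are now $n$, and the identity blocks give bases whose tableaux can be read off.

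Run the algorithm of Section 3 with the Row Step and $s=\lceil\bar\mu^{1/(2-\omega)}\rceil$. Do an extra flush at the end of any augmentation during which a flush occurred. Also flush at the start of each round whose index is a power of two.

No term is pending in round $0$. Consider a moment outside an augmentation in a round $\Delta\ge1$. There are fewer than $s$ pending terms, and they come from whole augmenting paths found in rounds of index greater than $\Delta/2$. Each such path supplies more than $\Delta/2$ terms, all of different levels. Therefore *each level has at most $2s/\Delta$ pending terms*.

By Lemmas 2.5(a) and 4.2, a test in round $\Delta$ takes time $O(1+s/\Delta)$. The Row Step for an element of degree $\delta$ takes time $O(1+\delta s/\Delta)$. By Lemma 2.5(c) and Theorem 3.1, the constant terms and the time outside tests and swaps total $O(mn(\sqrt\mu+1)+m\mu\log\mu)$. By Lemmas 2.3(b) and 2.5(b), the remaining terms total $O((mn+mk)s/\Delta)$ in a round with $k$ swaps. There are at most $2\mu+3$ rounds and $O(\mu\log\mu)$ swaps, and $\sqrt\mu\le s$. So all this time is $O(mns\log\mu)$.

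The swaps themselves take time $O(ms\mu\log\mu)$. There are $O((\mu/s+1)\log\mu)$ flushes, each taking time $O(mns^\omega)$. Since $\mu\le n$ and $\mu\le s^{2-\omega}$, both costs are $O(mns\log\mu)$ as well. ∎

## References.

[BT] J. Blikstad and T.-W. Tu, "Efficient matroid intersection via a batch-update auction algorithm", arXiv:2410.14901, 2024.

[Cu] W.H. Cunningham, "Improved bounds for matroid partition and intersection algorithms", *SIAM J. Comput. 15*, 1986, pp. 948–957.

[CW] D. Coppersmith and S. Winograd, "Matrix multiplication via arithmetic progressions", *J. Symbolic Comput. 9*, 1990, pp. 251–280.

[D] R.B. Dial, "Algorithm 360: Shortest-path forest with topological ordering", *Comm. ACM 12*, 1969, pp. 632–633.

[EN] A. Ene and H.L. Nguyen, "A faster scaling algorithm for maximum weight matroid intersection", arXiv:2611.15822, 2026.

[FM] A. Frank and Z. Miklós, "Simple push-relabel algorithms for matroids and submodular flows", *Japan J. Indust. Appl. Math. 29*, 2012, pp. 419–439.

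[FZ] S. Fujishige and X. Zhang, "An efficient cost scaling algorithm for the independent assignment problem", *J. Oper. Res. Soc. Japan 38*, 1995, pp. 124–136.

[GT] H.N. Gabow and R.E. Tarjan, "Faster scaling algorithms for network problems", *SIAM J. Comput. 18*, 1989, pp. 1013–1036.

[GX] H.N. Gabow and Y. Xu, "Efficient theoretic and practical algorithms for linear matroid intersection problems", Tech. Rept. CU-CS-424-89, University of Colorado, 1989; journal version in *J. Comput. System Sci. 53*, 1996, pp. 129–147. Section and theorem numbers refer to the report.

[Ham] K. Hamada, "Improved algorithms for linear matroid intersection", arXiv:2612.35047, 2026.

[Har] N.J.A. Harvey, "Algebraic algorithms for matching and matroid problems", *SIAM J. Comput. 39*, 2009, pp. 679–702.

[KC] A.S. Kelso and V.P. Crawford, "Job matching, coalition formation, and gross substitutes", *Econometrica 50*, 1982, pp. 1483–1504.

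[O] J. Oxley, *Matroid Theory*, 2nd ed., Oxford University Press, 2011.

[SI] M. Shigeno and S. Iwata, "A dual approximation approach to weighted matroid intersection", *Oper. Res. Lett. 18*, 1995, pp. 153–156.
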